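# Lower Bounds for Black-Box Reductions of Variational Inference to Convex MAP Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable inference for sparse linear models is built from calls to point estimation routines, and its hardest step is computing Gaussian marginal variances. We determine how well any reduction to convex estimation can perform this step. The algorithm sees the model matrix only through $k$ calls to an exact solver. Each call returns primal and dual solutions of an arbitrary, adaptively chosen convex program.

For $n>k$ variables, in the worst case over matrices with any number of rows, the minimax mean squared relative error of a variance estimate is exactly
$$\frac{2(n-k)}{n(k+2)}.$$
It is attained by $k$ nonadaptive least squares solves. We also find the exact risk for every lower semicontinuous loss of the ratio between estimate and truth. For the Bayesian Lasso with a square design of norm at most 3 and zero observations, the minimax optimality gap in the variational problem of Seeger and Nickisch is $\Theta(n/k)$, for $k$ up to a constant fraction of $n$. Both results follow from a description of the law of a random matrix given the solutions of adaptively chosen convex programs.

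## 1 Introduction

Bayesian experimental design needs posterior uncertainties, while most software for large inverse problems returns point estimates. Seeger and Nickisch (2008) bridge this gap for sparse linear models. Their double loop algorithms alternate between a convex estimation problem and the computation of all marginal variances of a Gaussian. They identify the second step as the extra cost of inference over maximum a posteriori (MAP) estimation, and assert without proof that a few linear systems do not suffice for it (their Sections 4.5 and 5.2). Their Lanczos estimator, which follows Schneider and Willsky (2001), approaches the variances from below and can be far too small.

How much better can a reduction to estimation be? Papandreou and Yuille (2011) solve $k$ randomly perturbed least squares problems and obtain mean squared relative error $2/k$. The effective resistance estimator of Spielman and Srivastava (2011) rests on the same idea. But a MAP solver can do much more than least squares. It accepts extreme weights, nonsmooth penalties and hard constraints, all of which may depend on earlier answers. We prove that this freedom gains nothing in the worst case, not even in the constant.

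The closest lower bounds concern matrix-vector multiplications (MVMs). Braverman et al. (2020) use the fact that adaptive MVMs with a Wishart matrix leave a smaller Wishart matrix unexplored. Building on this, Amsel et al. (2024) show that the Monte Carlo rate for estimating a diagonal is optimal up to constants. Liaw et al. (2026, Lemma 5.4) treat the simultaneous estimation of all diagonal entries. These bounds do not transfer to solvers, since simulating even one accurate linear solve can take $\Omega(n)$ MVMs (Braverman et al., 2020; see also Dereziński et al., 2026).

The invariance behind those proofs also fails for solvers. After a linear solve, the unexplored part of a Gaussian matrix is no longer Gaussian. Our main technical result is that each convex program changes its density by a single polynomial factor, which is quadratic along every rank-one direction. We are not aware of an earlier lower bound for variance estimation that allows arbitrary convex programs.

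Section 2 defines the model of computation, and Section 3 describes what convex programs reveal. Section 4 gives the exact risk of variance estimation, and Section 5 treats the variational problem. We close with a discussion. Longer proofs are in the appendix.

## 2 Marginal Variances. Reductions to Convex Estimation

The sparse linear model has observations $y=Xu+\varepsilon$, where $u\in\mathbb R^n$ and $\varepsilon\sim N(0,I)$, and non-Gaussian potentials on the components of $Bu$. The relaxation of Seeger and Nickisch (2008) minimizes
$$\phi(\gamma)=\log|A|+h(\gamma)+\min_u\big(\|y-Xu\|^2+u^TB^T\Gamma^{-1}Bu\big),\qquad A=X^TX+B^T\Gamma^{-1}B,\tag{1}$$
over $\Gamma=\operatorname{diag}\gamma\succ0$. For unit Laplace potentials, $h(\gamma)=\sum_i\gamma_i$. Each outer loop update needs the variances $z_i=(BA^{-1}B^T)_{ii}$.

Stack $X$ and $B$ into a matrix $M\in\mathbb R^{N\times n}$. A *call* specifies a closed proper convex function $f$ on $\mathbb R^n\times\mathbb R^N$ and asks to minimize $f(u,Mu)$. The solver returns a pair $(u,\theta)$ satisfying the optimality condition
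$$(-M^T\theta,\ \theta)\in\partial f(u,Mu),\tag{2}$$
together with $Mu$ and $M^T\theta$. If there are several pairs, it returns the one of least norm. If there is none, it says so.

Each of the following takes one call:

- a reweighted least squares problem, a convex MAP problem, or a complete inner loop;
- the MVMs $Mu_0$ and $M^T\theta_0$, by taking $f(u,s)=\theta_0^Ts$ with the constraint $u=u_0$;
- a Lanczos step, by taking a weighted sum of squares of $s$ under the same constraint.

A *$k$-call algorithm* knows the dimensions and accesses $M$ only through $k$ calls. It may be adaptive and randomized, and it has unlimited computation on exact real numbers. We require only that its choices are Borel measurable, with $f$ represented by its proximal map.

## 3 What Convex Programs Reveal

A *flat* is a set of matrices $\{M_0+PZQ: Z\in\mathbb R^{N\times n}\}$, where $P,Q$ are orthogonal projections. Let $\mathcal P$ be the set of nonnegative polynomials $J$ on $\mathbb R^{N\times n}$ for which $t\mapsto J(M+tab^T)$ has degree at most two, for all $M,a,b$.

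**Theorem 1** *Let $F_0$ be a flat whose projections $P_0,Q_0$ have rank greater than $k$, and fix a deterministic $k$-call algorithm. There is a Markov kernel which assigns to almost every $M\in F_0$ a record $\mathcal H$, determining*

1. *all answers received by the algorithm;*
2. *orthogonal projections $P\preceq P_0$ and $Q\preceq Q_0$, each lower in rank by $k$, and the matrix $M-PMQ$;*
3. *polynomials $J_1,\dots,J_k\in\mathcal P$.*

*For every prior density $p$ on $F_0$, the law of $M$ given $\mathcal H$ has density proportional to $p\rho$ on the flat $F=\{M+PZQ\}$, where $\rho=J_1\cdots J_k$.*

The proof is in Appendix A.1. For a randomized algorithm, we condition on its random seed and add the seed to $\mathcal H$.

For MVMs alone one can take $\rho=1$, which recovers the familiar Gaussian conditioning argument (Bayati and Montanari, 2011). In general, the $J_j$ are limits of Jacobians of the optimality conditions, as in the Kac–Rice formula (Azaïs and Wschebor, 2009). For example, solving one system with a square $M$ and one with $M^T$ contributes $\det(M)^2$.

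The total degree of $\rho$ can be $2kn$. Along a single column, however, $\rho$ is simple.

**Lemma 2** *For fixed $M$ and $a\in\mathbb R^n$, we can write $\rho(M+va^T)=\sum_\alpha p_\alpha(v)^2$, where the sum is finite and each $p_\alpha$ is a product of $k$ affine functions of $v$.*

Indeed, $v\mapsto J_j(M+va^T)$ has degree at most two on every line. It is therefore a nonnegative quadratic, and so a sum of squares of affine functions. Expanding the product proves the lemma.

## 4 The Exact Risk of Variance Estimation

Known row weights can be absorbed into $M$ and $f$. It therefore suffices to consider $A=M^TM$ and the leverage scores
$$z_i(M)=(MA^{-1}M^T)_{ii}.$$
The algorithm outputs estimates $\hat z_i\in[0,\infty]$ for all rows. Its *worst-case risk* under a loss $\ell$ is the supremum of $\mathrm E\,\ell(\hat z_i/z_i)$ over all $N$, all $M\in\mathbb R^{N\times n}$ of rank $n$ without zero rows, and all $i$.

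**Theorem 3** *Let $1\le k<n$, and let $\ell:[0,\infty]\to[0,\infty]$ be lower semicontinuous. The least worst-case risk of a $k$-call algorithm is*
$$\min_{c\in[0,\infty]}\mathrm E\,\ell(c\beta),\qquad \beta\sim\mathrm{Beta}\Big(\frac k2,\frac{n-k}2\Big).\tag{3}$$

The lower bound is proved in Appendix A.2. The upper bound is a classical random projection calculation (Frankl and Maehara, 1990). Solve $u_j=\operatorname{argmin}_u\|Mu-g_j\|^2$ for independent $g_j\sim N(0,I)$, put $U=(u_1\dots u_k)$, and output
$$\hat z_i=c\,\big(MU(U^TAU)^{-1}U^TM^T\big)_{ii}.\tag{4}$$
The columns of $MU$ span a uniformly random $k$-dimensional subspace of the range of $M$. The projection of the unit vector $e_i$ onto that range has squared length $z_i$. Projecting further onto the random subspace multiplies this by a variable distributed as $\beta$. Hence $\hat z_i/z_i$ has the law of $c\beta$, for every $M$ and $i$.

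We record three special cases.

*Squared error.* We have $\mathrm E\beta=k/n$ and $\mathrm E\beta^2=k(k+2)/(n(n+2))$. For $\ell(t)=(t-1)^2$, the best factor is $c=(n+2)/(k+2)$, and the minimax risk is
$$1-\frac{(\mathrm E\beta)^2}{\mathrm E\beta^2}=\frac{2(n-k)}{n(k+2)}.$$
For example, with $n=10^5$, a root mean squared relative error of 10% takes exactly 198 calls. The sampling estimator of Papandreou and Yuille uses 200.

*Confidence.* Take $\ell(t)=\mathbf 1\{|t-1|>\epsilon\}$. The best success probability that can be guaranteed for each variance is $\max_c\Pr(|c\beta-1|\le\epsilon)$.

*Estimates from below.* Take $\ell(t)=1-t$ for $t\le1$, and $\ell(t)=\infty$ otherwise. An algorithm that never overestimates can guarantee an expected fraction $k/n$ of each variance, and no more. The Lanczos estimator is of this kind: it is (4) with $c=1$ and a Krylov basis in place of $U$. Severe underestimation in the worst case is thus forced by its one-sided guarantee, and would persist if every Lanczos step were replaced by an arbitrary convex program.

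## 5 The Cost of Variational Inference

The hard matrices for Theorem 3 have many more rows than columns. One might also hope to minimize (1) without estimating variances accurately. We now show that the rate $1/k$ governs the variational problem itself, already for well-conditioned models with $N=2n$.

Take $B=I$, unit Laplace potentials, $y=0$, and $X\in\mathbb R^{n\times n}$ with spectral norm $\|X\|\le3$. Then
$$\phi(\gamma)=\log|X^TX+\Gamma^{-1}|+\sum_i\gamma_i,\qquad z_i(X,\gamma)=(A^{-1})_{ii}.$$

**Theorem 4** *There is an absolute constant $c_0>0$ such that, for $1\le k\le c_0n$, the following hold. The infima are over $k$-call algorithms, and the implied constants are absolute.*
$$\inf\ \sup_{\|X\|\le3}\ \frac1n\sum_i\mathrm E\Big(\frac{\hat z_i}{z_i(X,\mathbf 1)}-1\Big)^2=\Theta(1/k),\tag{5}$$
$$\inf\ \sup_{\|X\|\le3}\ \mathrm E\big[\phi(\hat\gamma)-\min\phi\big]=\Theta(n/k).\tag{6}$$

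MAP estimation takes one call, whatever the data. By (6), reducing the expected variational gap below a sufficiently small absolute constant takes $\Omega(n)$ calls. Both lower bounds come from the next lemma, proved in Appendix A.3.

**Lemma 5** *There are absolute constants $c_0,c_1>0$ with the following property. For $1\le k\le c_0n$, there is a distribution on $\{\|X\|\le3\}$ under which every $k$-call algorithm with outputs $\hat\gamma\in[1/4,1]^n$ and $\hat z$ satisfies*
$$\mathrm E\sum_i\big(\hat z_i-z_i(X,\hat\gamma)\big)^2\ge c_1n/k.$$

*Proof of Theorem 4.* For the lower bound in (5), apply the lemma with $\hat\gamma=\mathbf 1$ and note that $z_i\le1$. The upper bound is given by (4).

For (6), we have $\partial\phi/\partial\gamma_i=1-z_i/\gamma_i^2$ and
$$\frac{\gamma_i}{1+9\gamma_i}\le \frac1{A_{ii}}\le z_i\le\gamma_i.$$
The derivative is positive for $\gamma_i>1$ and negative for $\gamma_i<1/4$. Clipping $\gamma$ to $[1/4,1]^n$ therefore cannot increase $\phi$. So we may assume that $\hat\gamma$ lies in this box, and a global minimizer $\gamma_*$ lies there too.

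Since $\log|A|$ is concave in $\gamma^{-1}$,
$$\phi(\gamma')\le\phi(\gamma)+\sum_i\big[z_i(1/\gamma_i'-1/\gamma_i)+\gamma_i'-\gamma_i\big],\qquad z_i=z_i(X,\gamma).$$
Choosing $\gamma_i'=\sqrt{z_i}$ gives, for $\gamma$ in the box,
$$\phi(\gamma)-\min\phi\ \ge\ \sum_i\frac{(\sqrt{z_i}-\gamma_i)^2}{\gamma_i}\ \ge\ \frac14\sum_i(z_i-\gamma_i^2)^2.$$
Lemma 5 with $\hat z_i=\hat\gamma_i^2$ proves the lower bound.

For the upper bound, put $S=\Gamma^{-1/2}A^{-1}\Gamma^{-1/2}$, so that $I/10\preceq S\preceq I$ on the box. With $\circ$ denoting the entrywise product,
$$\nabla^2\phi=\Gamma^{-1}(2\,S\circ I-S\circ S)\Gamma^{-1}.$$
The Schur product theorem gives $0\preceq S\circ S\preceq S\circ I$, so $I/10\preceq\nabla^2\phi\preceq32I$ on the box.

One call minimizes $\|Xu-g\|^2+\|\Gamma^{-1/2}u-g'\|^2$ for independent standard Gaussian $g,g'$, and returns $u\sim N(0,A^{-1})$. Then $(1-u_i^2/\gamma_i^2)_i$ is an unbiased gradient estimate with expected squared norm $O(n)$. After $k$ steps of projected stochastic gradient descent with step sizes $10/t$, we have $\mathrm E\|\hat\gamma-\gamma_*\|^2=O(n/k)$ (Nemirovski et al., 2009, Sect. 2.1). As $\nabla\phi(\gamma_*)=0$, the expected gap is $O(n/k)$. ∎

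## 6 Discussion

In the black-box model, the extra cost of inference identified by Seeger and Nickisch cannot be removed by a better choice of convex subproblems. For Gaussian variances, $k$ arbitrary convex programs have the same minimax risk as $k$ independent posterior samples. For the variational problems of Section 5, they improve on stochastic gradient descent by at most a constant factor.

These are worst-case statements. Methods that exploit known structure in $M$, such as locality or Fourier structure, can do better, and our results show that some such knowledge is necessary. We have not determined the exact risk for a fixed number of rows. Our proofs also do not cover exact solvers for nonconvex problems, or estimation of the single number $\log|A|$.

## A Further Details

### A.1 Proof of Theorem 1

It suffices to construct the kernel for the prior $p_0\propto e^{-\|M\|_F^2/2}$ on $F_0$. Using the same kernel under a prior $p$ multiplies the posterior by $p/p_0$.

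We proceed by induction on the number of calls. Let $\mathcal H,P,Q,F,\rho$ describe the calls so far. Condition on $\mathcal H$, which fixes the next function $f$. We first analyze a regularized solver, and then pass to the exact one.

*Regularization.* Write $x=(u,\theta)$. Define the partial inverse $T$ of $\partial f$ (Spingarn, 1983) by
$$(v,s)\in T(u,\theta)\iff(v,\theta)\in\partial f(u,s).$$
Exchanging $s$ and $\theta$ preserves the pairing that defines monotonicity, so $T$ is maximal monotone. The linear map $K_Mx=(M^T\theta,-Mu)$ is skew-symmetric. Hence $T+K_M$ is maximal monotone as well, and (2) reads $0\in(T+K_M)x$.

For $\delta>0$ and an independent standard Gaussian vector $\xi$, let $x_\delta$ be the unique solution of
$$\delta^2\xi\in(T+K_M+\delta I)x.\tag{7}$$
By strong monotonicity, $x_\delta$ is within $\delta\|\xi\|$ of the solution $x_\delta^0$ for $\xi=0$. Monotonicity gives $\|x_\delta^0\|\le\|x_*\|$ for every solution $x_*$ of (2). Every finite limit point of $x_\delta^0$ solves (2), because the graph of $T$ is closed. So, as $\delta\to0$, $x_\delta$ tends to the least-norm solution, or to the point $\infty$ if there is none. In both cases it tends to the exact answer.

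*Change of variables.* We use the parametrization of Minty (1962). The resolvent $R=(I+T)^{-1}$ is defined everywhere and is 1-Lipschitz. The graph of $T$ consists of the pairs $(R(w),w-R(w))$. Put
$$\Phi_M(w)=w-R(w)+(K_M+\delta I)R(w).$$
Since (7) is uniquely solvable for every $\xi$, the Lipschitz map $\Phi_M$ is a bijection. Moreover, $x_\delta=R(w)$ for $w=\Phi_M^{-1}(\delta^2\xi)$.

Let $p_\delta$ be the density of $\delta^2\xi$. By the area formula, the density of $w$ given $M$ is
$$p_\delta(\Phi_M(w))\,J_w(M),\qquad J_w(M)=\big|\det\big(I-\Lambda+(K_M+\delta I)\Lambda\big)\big|,\tag{8}$$
where $\Lambda=DR(w)$ exists for almost every $w$ and does not depend on $M$.

We claim that $J_w\in\mathcal P$. Monotonicity of $T$ gives $\langle\Lambda h,(I-\Lambda)h\rangle\ge0$ for all vectors $h$. Suppose the matrix in (8) annihilates $h$. Taking the inner product with $\Lambda h$ gives $\delta\|\Lambda h\|^2\le0$, so $\Lambda h=0$, and then $h=0$. The determinant thus vanishes for no $M$. It has constant sign, so $J_w$ is a positive polynomial. Finally, replacing $M$ by $M+tab^T$ changes the matrix in (8) by $t$ times a matrix of rank at most two. The determinant then has degree at most two in $t$, which proves the claim.

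*The regularized posterior.* Given $(u,\theta)=R(w)$, remove one direction from each of $P$ and $Q$ to obtain projections with $P'\theta=0$ and $Q'u=0$. The directions are $P\theta$ and $Qu$, with an arbitrary measurable choice if one of these vanishes. Put $\bar M=M-P'MQ'$ and $F'=\{\bar M+P'ZQ'\}$.

The first factor in (8) depends on $M$ only through $Mu$ and $M^T\theta$, so it is constant on $F'$. Let $G$ be a standard Gaussian matrix, and define
$$J(Z)=\frac{J_w(\bar M+P'ZQ')}{\mathrm E_G\,J_w(\bar M+P'GQ')}.$$
Then $J\in\mathcal P$, $J(Z)=J(P'ZQ')$ and $\mathrm E\,J(G)=1$. Also, $J$ is proportional to $J_w$ on $F'$.

By Bayes' formula, the law of $M$ given $(\mathcal H,w,\bar M)$ has density proportional to $p_0\rho J$ on $F'$. This law depends only on $D=(\mathcal H,x_\delta,P',Q',\bar M,J)$, and we call it $\nu_D$. For all bounded continuous $g$,
$$\mathrm E\,g(D,M)=\mathrm E\int g(D,M')\,\nu_D(dM').\tag{9}$$

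*The limit.* Polynomials in $\mathcal P$ have degree at most two in each column. So $\mathcal P$ is a closed cone in a finite-dimensional space, and its section $\mathrm E\,J(G)=1$ is compact. Let $x_\delta$ take values in the one-point compactification. The laws of $(D,M)$ are then tight, and we take a weak limit along a sequence $\delta\to0$.

In the limit, $(\mathcal H,M)$ has its original law, and $x$ is the exact answer. The stated properties of $P',Q',\bar M,J$ are closed conditions and persist. In particular, if $x$ is finite, then $Mu=\bar Mu$ and $M^T\theta=\bar M^T\theta$ are determined by $D$.

The map $D\mapsto\nu_D$ is weakly continuous wherever its normalizer $\mathrm E_G(\rho J)(\bar M+P'GQ')$ is positive. This holds almost surely in the limit. Indeed, $J$ is not identically zero on $F'$ by its normalization, and neither is $\rho$, because $M\in F'$ and $\rho(M)>0$ almost surely. A product of nonzero polynomials is nonzero. Hence (9) passes to the limit, and the limiting $D$ is the new record. Its conditional law given $M$ is the required kernel. ∎

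### A.2 Proof of the Lower Bound in Theorem 3

*The prior.* We use a nearly scale-invariant prior, as is customary in minimax theory. Fix $L>1$. The rows $b_1,\dots,b_N$ of $M$ are independent copies of $b=\lambda g$, where $g\sim N(0,I_n)$ and, independently, $\log\lambda$ is uniform on $[0,\log L]$.

Let $\mu$ be the density of $b$, and $\psi=\nabla\log\mu$. Then $\psi(b)=-\mathrm E[\lambda^{-2}|b]\,b$. Since $\lambda\ge1$, we have $\|\psi(b)\|\le\|b\|$ and $\|\nabla\psi(b)\|\le1+\|b\|^2$. Write
$$\psi(b)=-\frac{n+\kappa(b)}{\|b\|^2}\,b,\qquad \kappa(b)=\mathrm E\big[\|g\|^2\,\big|\,b\big]-n.$$
Given $b$, the norm $\|g\|$ has the $\chi_n$ law restricted to $[\|b\|/L,\|b\|]$. As $L\to\infty$, these endpoints tend to $0$ and $\infty$ in probability, so $\kappa(b)\to0$ in probability. Conditional expectations of $\|g\|^2$ are uniformly integrable, hence
$$\mathrm E|\kappa(b)|\to0\qquad(L\to\infty).\tag{10}$$

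Apply Theorem 1 with $F_0=\mathbb R^{N\times n}$. Below, $O(\cdot)$ refers to $N\to\infty$ with $n,k,L$ fixed, uniformly over algorithms.

*The gradient of $\log\rho$.* We claim that the gradient along $F$ satisfies
$$\mathrm E\|\nabla_F\log\rho\|_F^2\le4kn.\tag{11}$$
Condition on $\mathcal H$ and on all scales $\lambda_i$. Theorem 1 applies to the resulting Gaussian prior. For a unit vector $a$ in the range of $Q$, condition also on $M-PMaa^T$. By Lemma 2, $v=PMa$ has density proportional to a Gaussian density times $\sum_\alpha p_\alpha^2$, where $\deg p_\alpha\le k$.

This Gaussian has precision at most $I$. Expanding in Hermite polynomials gives $\mathrm E_0\|\nabla p_\alpha\|^2\le k\,\mathrm E_0p_\alpha^2$, where $\mathrm E_0$ is the Gaussian expectation. By Cauchy–Schwarz, $\|\nabla_v\rho\|^2/\rho\le4\sum_\alpha\|\nabla p_\alpha\|^2$. Thus $\mathrm E\|\nabla_v\log\rho\|^2\le4k$. Summing over an orthonormal basis of the range of $Q$ gives (11).

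*Integration by parts.* Given $\mathcal H$, row $i$ varies in $(I-Q)b_i+\operatorname{range}Q$. Let $V_i$ be a smooth vector field on this space, with values in $\operatorname{range}Q$ and polynomially bounded derivatives. It may depend on $\mathcal H$. Assume that $\|V_i(b)\|\le C\|b\|$ and $|\operatorname{div}V_i(b)|\le C(1+\|b\|^2)$ for a fixed $C$. We show that
$$\mathrm E\sum_i\big[\operatorname{div}V_i+V_i^T\psi\big](b_i)=O(N^{3/4}).\tag{12}$$

Let $V$ and $\Psi$ be the matrices with rows $V_i(b_i)$ and $\psi(b_i)$. The field $PV$ is tangent to $F$, and its divergence there is $\sum_iP_{ii}\operatorname{div}V_i$. Integrating by parts against the posterior gives
$$\mathrm E\Big[\sum_iP_{ii}\operatorname{div}V_i+\langle PV,\Psi\rangle+\langle V,\nabla_F\log\rho\rangle\Big]=0.$$
We have $\sum_i(1-P_{ii})=k$, $\mathrm E\max_i\|b_i\|^2=O(\sqrt N)$ and $\mathrm E\|V\|_F^2=O(N)$. Together with (11), these give
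$$\mathrm E\sum_i\big[\operatorname{div}V_i+V_i^T\psi\big](b_i)=\mathrm E\langle V,(I-P)\Psi Q\rangle+O(\sqrt N).\tag{13}$$

First take $V=\Psi Q$. The left side becomes $\mathrm E\operatorname{tr}\big(Q\sum_i(\nabla^2\mu/\mu)(b_i)\big)$. The matrices $(\nabla^2\mu/\mu)(b_i)$ are independent, centered and square integrable. Their sum has expected norm $O(\sqrt N)$, so the left side is $O(\sqrt N)$ however $Q$ depends on them. Hence
$$\mathrm E\|(I-P)\Psi Q\|_F^2=O(\sqrt N).$$
For general $V$, Cauchy–Schwarz in (13) now gives (12).

*The Beta law.* Let $\mathrm E\,bb^T=\omega_LI$, and define
$$\beta_i=\frac{\|(I-Q)b_i\|^2}{\|b_i\|^2},\qquad c_i=\frac{N\omega_L\hat z_i}{\|(I-Q)b_i\|^2},$$
with $\beta_i=c_i=0$ if $(I-Q)b_i=0$. Note that $c_i$ is determined by $\mathcal H$.

Take a continuous $h:[0,\infty]\to[-1,1]$ and an integer $j\ge0$, and put $V_i=h(c_i)\beta_i^jQb_i$. Using $(Qb_i)^T\nabla\beta_i=-2\beta_i(1-\beta_i)$, we obtain
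$$\operatorname{div}V_i+V_i^T\psi=h(c_i)\Big[(n+2j)\beta_i^{j+1}-(k+2j)\beta_i^j-\beta_i^j(1-\beta_i)\kappa(b_i)\Big].$$
Let $i$ now be uniformly random. By (12),
$$\Big|\mathrm E\,h(c_i)\big[(n+2j)\beta_i^{j+1}-(k+2j)\beta_i^j\big]\Big|\le\mathrm E|\kappa(b)|+O(N^{-1/4}),\tag{14}$$
where the implied constant may depend on $j$, but not on $h$.

Let $L\to\infty$. Choose $N=N(L)$ so large that the last term tends to zero for every $j$, and that $M^TM/(N\omega_L)\to I$ in probability. Along a subsequence, $(c_i,\beta_i)$ converges in law to a pair $(c,\beta)$ in $[0,\infty]\times[0,1]$. By (10) and (14),
$$\mathrm E\,h(c)\beta^{j+1}=\frac{k+2j}{n+2j}\,\mathrm E\,h(c)\beta^j$$
for all $h$ and $j$. This is the moment recursion of the Beta law in (3). Therefore $\beta$ has that law and is independent of $c$.

Finally, $N\omega_Lz_i/\|b_i\|^2\to1$ in probability, and $\beta>0$ almost surely. So $\hat z_i/z_i$ converges in law to $c\beta$. By lower semicontinuity,
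$$\liminf\mathrm E\,\ell(\hat z_i/z_i)\ge\mathrm E\,\ell(c\beta).$$
By independence, the right side is at least (3). The worst-case risk is at least each of the averages on the left. ∎

### A.3 Proof of Lemma 5

Let $d=Ck$, where $C$ is a large absolute integer, and let $c_0=1/C$. Take $X$ block diagonal with $\lfloor n/d\rfloor$ independent $d\times d$ blocks, padded with zeros. Each block has independent $N(0,1/d)$ entries, conditioned on having norm at most 3. It suffices to show that each block contributes at least an absolute constant to the expected loss.

Fix all other blocks, and write $X$ for the remaining one. Give it the unconditioned Gaussian law, and count the loss only when $\|X\|\le3$. This can only decrease the expectation. Apply Theorem 1 to this block, so that $P,Q$ have rank $d-k$. Choose $i\in\{1,\dots,d\}$ uniformly and independently.

*An unobserved radius.* Put $a=Qe_i/\|Qe_i\|$, or any unit vector in the range of $Q$ if $Qe_i=0$. Then $\|a-e_i\|^2\le2(1-Q_{ii})$, so $\mathrm E\|a-e_i\|^2\le2k/d$.

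Reveal $\mathcal H$, $i$ and $X-PXaa^T$. By Lemma 2, the law of $v=PXa$ is a finite mixture of Gaussian laws reweighted by $p_\alpha^2$. Reveal the mixture index $\alpha$ as well. The function $p_\alpha$ depends on at most $k$ linear forms. It is therefore constant along some subspace $W\subset\operatorname{range}P$ of dimension $d-2k$.

Reveal the component of $v$ orthogonal to $W$. The remaining component is exactly $N(0,I_W/d)$. Write it as $r\omega$ with $\|\omega\|=1$, and reveal $\omega$. Given everything revealed,
$$X=X(r)=X_0+r\,\omega a^T,\qquad d\,r^2\sim\chi^2_{d-2k},$$
while $X_0,\omega,a$ and the outputs $\hat\gamma,\hat z$ are fixed.

As $C\to\infty$, we have $r\to1$, $\|Xe_i\|\to1$, $\|X\|\to2$ and $\|a-e_i\|\to0$ in probability, uniformly over $k$ and the algorithm. Since $r\omega$ is an orthogonal projection of $Xa$, also
$$\|Xa-r\omega\|^2=\|Xa\|^2-r^2\to0.$$
Set $\eta=10^{-4}$. For large $C$, we have $\Pr(|r-1|\le\eta)\ge3/4$, and the event
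$$\mathcal E=\big\{\|X(1)\|\le5/2,\ \ \|a-e_i\|\le\eta,\ \ \|X(1)e_i-\omega\|\le\eta\big\}$$
has probability at least $1/2$. This event is determined by the revealed data.

*The variance depends on the radius.* Assume $\mathcal E$ and $|r-1|\le\eta$. Then $\|X\|\le3$, and the column $x_i=Xe_i$ satisfies $\|x_i-\omega\|\le2\eta$. With $\gamma$ the part of $\hat\gamma$ in this block, $\Sigma=(X^TX+\Gamma^{-1})^{-1}$ satisfies $I/13\preceq\Sigma\preceq I$. The Schur complement formula gives
$$\frac1{z_i}-\frac1{\gamma_i}=x_i^T\big(I+X_{-i}\Gamma_{-i}X_{-i}^T\big)^{-1}x_i\ge\frac{\|x_i\|^2}{10}.$$
Hence $x_i^TX\Sigma e_i=1-z_i/\gamma_i\ge\|x_i\|^2/130$, and
$$-\frac{dz_i}{dr}=2\,(e_i^T\Sigma a)(\omega^TX\Sigma e_i)\ge2\Big(\frac1{13}-\eta\Big)\Big(\frac{(1-2\eta)^2}{130}-6\eta\Big)>10^{-3}.$$

Put $\epsilon=1/(8000\sqrt d)$. The values $r\in[1-\eta,1+\eta]$ with $|\hat z_i-z_i|\le\epsilon$ lie in an interval of length at most $2000\epsilon$. Every $\chi$ density is bounded by one, so the density of $r$ is at most $\sqrt d$. This interval therefore has probability at most $1/4$.

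Consequently, with overall probability at least $\frac12(\frac34-\frac14)=\frac14$, we have both $\|X\|\le3$ and $|\hat z_i-z_i|>\epsilon$. Since $i$ was uniform, the block contributes at least $d\epsilon^2/4$, which is an absolute constant. ∎
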